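\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{Random Walk Geometry and Information Freshness in Vertex-Transitive Gossip Networks of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
A source tracks a changing process and feeds $n$ nodes, each of which pushes its latest version to uniformly chosen neighbors at Poisson times. We study the average version age $v$ when the nodes form any connected undirected vertex-transitive graph, of any degree $d$. Rings, generalized rings, wrapped grids and hypercubes all belong to this class. The known general estimate of the age by ball growth loses a factor of $d$. We define a radius $\rho_*$ through a killed random walk, computable from one linear system of size $n$, and prove that, with unit rates,
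\[
\frac{\rho_*}{8}\;\le\; v\;\le\; C\rho_*\,\frac{\log n}{\log(2+\rho_*)},
\]
where $C$ is an absolute constant. Hence, whenever the age is at least $n^\delta$, it is $\Theta(\rho_*)$, with constants that depend on $\delta$ but not on the degree. The ratio $v/\rho_*$ is always $O(\log n/\log\log n)$, and we show that dragonfly networks attain this order. It follows that, in this class, hop distances alone determine the age within a factor $O(\log^2 n/\log\log n)$, which is also optimal, and that adding links raises the age by at most this factor. The proof rests on a new inequality for the difference between the arrival times at the two ends of a link.
\end{abstract}

\section{Introduction}\label{sec1}
Vehicles, robots and sensors act on their most recent picture of a changing environment. In a large system, the device that observes the environment cannot keep everyone current by itself, and the users must relay what they know to each other. The designer then needs to predict how stale the users will be from the pattern of links between them.

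Age of information \cite{kaul} measures staleness by the time since the newest received update was generated. Version age \cite{yates} instead counts the updates that a user has missed. We use the second metric.

Gossip protocols go back to \cite{demers}. Their version age was first analyzed in \cite{yates}, which gives one linear equation for each subset of nodes and obtains logarithmic age for the fully-connected network. \cite{buyukates} proves square-root scaling for the ring. Srivastava and Ulukus \cite{su} ask how the age depends on connectivity between these two cases. They combine the equations of \cite{yates} with bounds on the number of edges entering a set, and obtain upper bounds for rectangular grids, generalized rings and hypercubes. All of these networks are vertex-transitive, and the remarks in \cite{su} suggest that their geometry matters more than their degree. The dependence of age on connectivity is also the first open problem in the survey \cite{survey}. \cite{maranzatto} treats random and bipartite networks. Maranzatto and Michelen \cite{mm} identify the age with a first-passage time, and compare it with the smallest radius $r_*$ for which the radius times the volume of a ball is at least $n$. This gives the order of the age for bounded degrees and proves the conjecture of \cite{su} on higher-dimensional grids. Their upper bound has order $d\,r_*$ for degree $d$, so it can be off by a power of $n$ when the degree is large, as it is in generalized rings.

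Two other lines of work are close to ours. The first concerns the time to broadcast one rumor. \cite{feige} bounds it by $O(d(D+\log n))$, where $D$ is the diameter, and \cite{es} studies Cayley graphs. The vertex expansion bounds of \cite{gs,giakkoupis}, together with the expansion of vertex-transitive graphs \cite{bs}, give $O(D\log n\log d)$ rounds for synchronous push-pull gossip on such graphs. The second line predicts arrival times by summing over paths. \cite{bh,iannelli} propose effective distances for epidemics, and the one in \cite{iannelli} is a logarithm of the generating function of a hitting time. It is a killed version of the Green metric of \cite{bb}. Path counting always gives a lower bound on the arrival time. Matching upper bounds are known in special settings, including hypercubes and certain other Cartesian powers \cite{fp,martinsson}, and mean-field kernels \cite{hl,dk}.

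In this paper, we determine the worst-case accuracy of this prediction over all vertex-transitive graphs. Let $\rho$ be the Green metric of the random walk that is killed with probability $\frac12$ at each step, and define $\rho_*$ like $r_*$, but with the balls of $\rho$. For uniform push gossip with unit rates on a connected undirected vertex-transitive graph, our results are as follows:
\begin{enumerate}
\item The mean passage time between two distinct nodes at Green distance $\rho$ lies between $\rho/2$ and $C\rho\log n/\log(2+\rho)$ (Theorem~\ref{thm_pair}).
\item The version age lies between $\rho_*/8$ and $C\rho_*\log n/\log(2+\rho_*)$ (Theorem~\ref{thm_age}). This gives the exact order of the age, for every degree, whenever the age is at least a fixed power of $n$.
\item The worst-case ratios $v/\rho_*=O(\log n/\log\log n)$ and $v/r_*=O(\log^2n/\log\log n)$ are both attained by dragonfly networks. Also, the constant for ages of at least $n^\delta$ must diverge as $\delta\to0$ (Corollary~\ref{cor_hop} and Theorem~\ref{thm_sharp}).
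\item Adding links can raise the age by an unbounded factor. If the network remains vertex-transitive and the degree grows from $d$ to $d'$, the factor is at most $C\log(2d'/d)\log n/\log(2+v)$ (Section~\ref{sec_special}).
\end{enumerate}

\section{System Model and the Version Age Metric}\label{sec2}
The source creates new versions at the times of a Poisson process of rate $\lambda_e$. It delivers its current version to each of $n\ge3$ nodes at rate $\lambda/n$. The nodes form a connected simple undirected graph $G$, in which every node has $d\ge2$ neighbors. We write $x\sim y$ for neighbors. Each node pushes its version to each neighbor at rate $\lambda/d$, and the receiver keeps the newer of the two versions. All of these Poisson processes are independent.

The version age of a node is the version number of the source minus that of the node. The age of a set $S$ is the smallest age among its members, and $v_S$ is its limiting expectation. Since $v_S$ is proportional to $\lambda_e/\lambda$, we set $\lambda_e=\lambda=1$. For $y\notin S$, the rate at which $y$ pushes into $S$ is
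\begin{align}
\lambda_y(S)=\frac{|\{x\in S: x\sim y\}|}{d}.
\end{align}
Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

\paragraph{Description of a Vertex-Transitive Network:}
The graph $G$ is vertex-transitive if any node can be mapped to any other by an automorphism. We assume this everywhere except in Remark~\ref{rem_regular}. All nodes then have the same average age, denoted by $v$. Different links need not be equivalent under automorphisms.

\paragraph{Description of the Two Radii:}
Let $P$ be the transition matrix of the simple random walk on $G$, and let $\sigma_y\ge0$ be its first visit time to $y$. The Green distance is
\begin{align}
\rho(x,y)=-\log \E_x\big[2^{-\sigma_y}\big]=-\log\frac{g(x,y)}{g(y,y)},\qquad g=\sum_{j\ge0}2^{-j}P^j=\Big(I-\frac P2\Big)^{-1}.
\end{align}
The diagonal of $g$ is constant, so one linear system of size $n$ gives all distances from $x$. With $\dist$ denoting hop distance, we have
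\begin{align}
\dist(x,y)\log2\le\rho(x,y)\le\dist(x,y)\log(2d), \label{eq_rho_dist}
\end{align}
because the walk needs at least $\dist(x,y)$ steps, and follows a given shortest path with probability $d^{-\dist(x,y)}$. Fix $x$, and let $B(t)$ and $B_\rho(t)$ be the closed balls of radius $t$ around $x$ for $\dist$ and $\rho$. Define
\begin{align}
r_*=\min\{t>0: t\,|B(t)|\ge n\},\qquad \rho_*=\min\{t>0: t\,|B_\rho(t)|\ge n\}.
\end{align}
Since $\sum_y e^{-\rho(x,y)}\le\sum_y g(x,y)=2$, we have $t|B_\rho(t)|\le2te^t\le e^{2t}$. Together with \eqref{eq_rho_dist}, this gives
\begin{align}
\max\Big\{r_*\log2,\ \frac12\log n\Big\}\le\rho_*\le r_*\log(2d). \label{eq_radii}
\end{align}

\paragraph{Description of a Network of Cliques:}
Let $H$ be a connected $d$-regular graph whose automorphisms act transitively on ordered pairs of neighbors. The nodes of the network $\widehat H$ are these ordered pairs $(u,w)$. For each $u$, the $d$ nodes with first entry $u$ form a clique $\mathcal K_u$. In addition, $(u,w)$ is joined to $(w,u)$ by a link that we call a bridge. Then $\widehat H$ is vertex-transitive with degree $d$, and any two nodes of $\mathcal K_u$ and $\mathcal K_w$ are at most $2\dist_H(u,w)+1$ hops apart. When $H$ is the complete graph on $d+1$ vertices, $\widehat H$ is a dragonfly network \cite{dragonfly} with one global link per node.

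\section{The Recursive Equations and Passage Times}\label{sec3}
By \cite{yates}, the average ages of the nonempty sets are the unique solution of
\begin{align}
v_S=\frac{1+\sum_{y\notin S}\lambda_y(S)\,v_{S\cup\{y\}}}{|S|/n+\sum_{y\notin S}\lambda_y(S)}. \label{eq_yates}
\end{align}
We use the first-passage form of this recursion from \cite{mm}. Give each link $e$ an independent exponential length $\xi_e$ with mean $d$. Let $T(x,y)$ be the resulting shortest-path distance, and put
\begin{align}
\tau(x,y)=\E T(x,y),\qquad T(S,y)=\min_{x\in S}T(x,y),\qquad A_t(S)=\{y:T(S,y)\le t\}.
\end{align}
The function $\tau$ satisfies the triangle inequality. We write $A_t(x)$ for $A_t(\{x\})$, and $V(t)=\E|A_t(x)|$.

Condition on the growth of $A_t(S)$ up to time $t$. The lengths of the links outside the current set, and the unused portions of the links leaving it, are again independent exponentials with mean $d$. Thus $A_t(S)$ is a Markov chain which, in state $S'$, adds $y$ at rate $\lambda_y(S')$. Let $\eta_u$ be further independent exponentials with mean $n$. Conditioning on the first transition shows that $\E\min_u(T(S,u)+\eta_u)$ solves \eqref{eq_yates}. Hence
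\begin{align}
v=\E Y,\qquad Y=\min_u\big(T(x,u)+\eta_u\big). \label{eq_dual}
\end{align}

We first collect four elementary estimates.

\begin{lemma}\label{lem_basic}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\Pp(T(x,y)\le R)\ge\frac18$, then $\tau(x,y)\le8R$.
\item[(b)] $\E e^{-2T(x,y)}\le e^{-\rho(x,y)}$.
\item[(c)] For $t=2v$, we have $tV(t)\ge n/2$ and $\log n\le2t$.
\item[(d)] Let $b(r)=\min\{e^{r/4},d/2\}$ and $\mathcal E_y(r)=\{|A_r(y)|\ge b(r)\}$. Then $\Pp(\mathcal E_y(r)^c)\le e^{-r/4}$ for all $r>0$.
\end{enumerate}
\end{lemma}

\begin{Proof}
(a) The set $A_t(x)$ always contains $x$. By the Markov property, $\Pp(T(x,y)>jR)\le(7/8)^j$ for every integer $j\ge0$. Summing over $j$ gives the claim.

(b) We have $\E e^{-2\xi_e}=1/(2d+1)$. Hence $\E e^{-2T(x,y)}\le\sum_\gamma(2d)^{-|\gamma|}$, where $\gamma$ ranges over the self-avoiding paths from $x$ to $y$. Each of these terms appears in the expansion of $\E_x[2^{-\sigma_y}]$.

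(c) Markov's inequality and a union bound in \eqref{eq_dual} give
\begin{align}
\frac12\le\Pp(Y\le t)\le\frac1n\sum_u\E\,(t-T(x,u))_+=\frac1n\int_0^tV(s)\,ds.
\end{align}
The first claim follows since $V$ is increasing. A set $S$ grows at rate at most $|S|$, so $V(s)\le e^s$. Therefore $e^t\ge1+n/2\ge\sqrt n$.

(d) A set of size $j\le d/2$ has at least $j(d-j+1)$ outgoing links, so it grows at rate at least $j/2$. Until it reaches $b(r)$, the size of the ball therefore dominates a Yule process of rate $\frac12$. At time $r$, that process is geometric with parameter $e^{-r/2}$. It is below $b(r)$ with probability at most $b(r)e^{-r/2}\le e^{-r/4}$.
\end{Proof}

Next, for $\theta>0$, define the discounted volume
\begin{align}
Z_x(\theta)=\sum_u e^{-\theta T(u,x)},\qquad z(\theta)=\E Z_x(\theta)\in[1,n].
\end{align}
By transitivity, $z(\theta)$ does not depend on $x$. We drop the argument when it equals $\theta$. The following bound uses the martingale method of Aldous \cite{aldous}.

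\begin{lemma}\label{lem_second}
For every $\theta>0$, we have $\E Z_x^2\le2z^2$.
\end{lemma}

\begin{Proof}
Let $h(S)=\E\sum_{u\notin S}e^{-\theta T(S,u)}$. For $y\notin S$, put
\begin{align}
\Delta(S,y)=1+h(S\cup\{y\})-h(S)=\E\sum_u\big(e^{-\theta T(y,u)}-e^{-\theta T(S,u)}\big)_+\in[0,z].
\end{align}
Conditioning on the first transition gives $\sum_{y\notin S}\lambda_y(S)\Delta(S,y)=\theta h(S)$. Write $A_t=A_t(x)$. The conditional expectation of $Z_x$, given the growth up to time $t$, is
\begin{align}
M_t=\sum_{u\in A_t}e^{-\theta T(x,u)}+e^{-\theta t}h(A_t).
\end{align}
This is a bounded martingale of finite variation. It jumps by $e^{-\theta t}\Delta(S,y)$ if $y$ joins $S$ at time $t$. The variance of its limit is the expected sum of its squared jumps, so
\begin{align}
\operatorname{Var}Z_x&=\E\int_0^\infty e^{-2\theta t}\sum_{y\notin A_t}\lambda_y(A_t)\Delta(A_t,y)^2\,dt\\
&\le z\int_0^\infty\theta e^{-\theta t}\,\E\big[e^{-\theta t}h(A_t)\big]\,dt\le z^2,
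\end{align}
where the last step uses $e^{-\theta t}h(A_t)\le M_t$ and $\E M_t=z$.
\end{Proof}

Fix $x$ and $\theta$. Define a probability measure $\Q$ on pairs consisting of the link lengths and an origin node $u$ by
\begin{align}
\Q(\,\cdot\,)=\frac1z\,\E\sum_u e^{-\theta T(u,x)}\,\mathbb I(\,\cdot\,).
\end{align}
If $U\ge0$ depends only on the lengths, then Lemma~\ref{lem_second} and the Cauchy--Schwarz inequality give
\begin{align}
\E_\Q U=\frac{\E[Z_xU]}{z}\le\sqrt{2\,\E U^2}. \label{eq_CS}
\end{align}
For $y\sim x$, define the lag $J_y=T(u,y)-T(u,x)$. It measures how much later than $x$ the node $y$ is reached from $u$. Always $J_y\le\xi_{xy}$, but $\xi_{xy}$ has mean $d$.

The next lemma is our main tool, and it shows that the lag is usually far smaller. If $y$ lags far behind $x$, then so does a whole ball around $y$. One transmission from $x$ to $y$ would gain all of that ball. The growth rate of $V$ limits how many such opportunities there can be.

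\begin{lemma}\label{lem_lag}
For every node $x$ and all $\theta,r>0$,
\begin{align}
\frac1d\sum_{y\sim x}\int_0^\infty e^{-\theta s}\,\E_\Q\big[\,|A_r(y)|\,;\,J_y>2r+s\,\big]\,ds\le e^{\theta r}. \label{eq_lag}
\end{align}
\end{lemma}

\begin{Proof}
Let $F(S)=\E|A_r(S)|$. Fix $u$, and write $A_t=A_t(u)$. The Markov property gives $V(t+r)=\E F(A_t)$. Differentiating in $t$,
\begin{align}
V'(t+r)=\E\sum_{y\notin A_t}\lambda_y(A_t)\big(F(A_t\cup\{y\})-F(A_t)\big). \label{eq_derivative}
\end{align}
For a fixed set $S$, the balls $A_r(y)$ and $A_r(S)$ are disjoint when $T(S,y)>2r$. Therefore
\begin{align}
F(S\cup\{y\})-F(S)=\E|A_r(y)\setminus A_r(S)|\ge\E\big[\,|A_r(y)|\,;\,T(S,y)>2r\,\big]. \label{eq_gain}
\end{align}
On the event in \eqref{eq_gain}, $A_r(y)$ equals the ball around $y$ in the graph with $S$ removed.

Now condition on the growth from $u$ up to time $t$, with $A_t=S$ and $y\notin S$. Then $T(u,y)-t$ is the distance from $S$ to $y$ in the residual lengths. If it exceeds $2r$, then $A_r(y)$ does not meet $S$, so it again equals the ball in the graph with $S$ removed. The residual lengths have the original distribution. Hence the right side of \eqref{eq_gain} is the conditional expectation of $|A_r(y)|\,\mathbb I(T(u,y)>t+2r)$. Substituting in \eqref{eq_derivative} and expanding $\lambda_y(A_t)$, we obtain
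\begin{align}
V'(t+r)\ge\frac1d\sum_x\sum_{y\sim x}\E\big[\,|A_r(y)|\,;\,T(u,x)\le t,\ T(u,y)>t+2r\,\big]. \label{eq_before_sum}
\end{align}

Multiply \eqref{eq_before_sum} by $e^{-\theta t}$, integrate over $t\ge0$, and sum over $u$. Since $\int_0^\infty e^{-\theta t}V'(t)\,dt=z-1$, the left side becomes at most $ne^{\theta r}z$. On the right, substitute $t=T(u,x)+s$. The term belonging to $x$ is then $z$ times the left side of \eqref{eq_lag}. By transitivity, these $n$ terms are equal, which proves the lemma.
\end{Proof}

We will use two consequences. Restricting \eqref{eq_lag} to the event $\mathcal E_y(r)$ of Lemma~\ref{lem_basic}(d) and shifting $s$ by $2r$ gives
\begin{align}
\frac1d\sum_{y\sim x}\int_{2r}^\infty e^{-\theta s}\,\Q\big(\mathcal E_y(r),\,J_y>s\big)\,ds\le\frac1{b(r)}. \label{eq_lag_int}
\end{align}
Restricting \eqref{eq_lag} to the same event and to $0\le s\le r$ gives
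\begin{align}
\frac1d\sum_{y\sim x}\Q\big(\mathcal E_y(r),\,J_y>3r\big)\le\frac{e^{2\theta r}}{r\,b(r)}. \label{eq_lag_point}
\end{align}

\section{Version Age in a Vertex-Transitive Network}\label{sec4}
We compare two nodes through their discounted balls. Define
\begin{align}
\ell_\theta(x,y)=\frac1{\theta z}\,\E\sum_u\big(e^{-\theta T(u,x)}-e^{-\theta T(u,y)}\big)_+ .
\end{align}
This function satisfies the triangle inequality. We will show that a small $\ell_\theta$ forces a small passage time, and that any two nodes are joined by a path whose $\ell_\theta$-length is $O(\rho)$. Moving a set along a path one link at a time is the idea behind the isoperimetric inequalities of \cite{bs,csc}. Here, we apply it to the random balls of the gossip process.

\begin{lemma}\label{lem_overlap}
Let $q(\theta)=\log\big(4z(\theta/2)/z(\theta)\big)$. If two nodes satisfy $\ell_\theta(x,y)\le1/(4\theta)$, then $\tau(x,y)\le32\,q(\theta)/\theta$.
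\end{lemma}

\begin{Proof}
Let $W=\sum_u\min\{e^{-\theta T(u,x)},e^{-\theta T(u,y)}\}$. Then $W\le Z_x$, and the hypothesis says that $\E W\ge\frac34z$. Since
\begin{align}
\max\{T(u,x),T(u,y)\}\ge\tfrac14T(x,y)+\tfrac12T(u,x),
\end{align}
we also have $W\le e^{-\theta T(x,y)/4}Z_x(\theta/2)$. With $R=4q(\theta)/\theta$, this gives
\begin{align}
\E[W;\,T(x,y)>R]\le e^{-q(\theta)}z(\theta/2)=\frac z4.
\end{align}
Thus $\E[Z_x;\,T(x,y)\le R]\ge z/2$. By \eqref{eq_CS}, $\Pp(T(x,y)\le R)\ge\frac18$, and Lemma~\ref{lem_basic}(a) applies.
\end{Proof}

In the next two lemmas, we put $r_0=32\log d$. Then $b(r_0)=d/2$ and $\Pp(\mathcal E_y(r_0)^c)\le d^{-8}$.

\begin{lemma}\label{lem_exp}
For every $\theta>0$ and every node $x$,
\begin{align}
\max_{y\sim x}\ell_\theta(x,y)\le64\log d+6,\qquad \frac1d\sum_{y\sim x}e^{\ell_\theta(x,y)/128}\le C.
\end{align}
\end{lemma}

\begin{Proof}
For $y\sim x$, we have
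\begin{align}
\ell_\theta(x,y)=\frac1\theta\,\E_\Q\big(1-e^{-\theta J_y}\big)_+=\int_0^\infty e^{-\theta s}\,\Q(J_y>s)\,ds. \label{eq_ell_int}
\end{align}
Let $p(s)=\frac1d\sum_{y\sim x}e^{-\theta s}\Q(J_y>s)$. We bound $p$ in two ranges.

First, let $1\le s\le2r_0$, so that $1/d\le e^{-s/64}$. Apply \eqref{eq_lag_point} with $r=s/3$, and bound $\Q(\mathcal E_y(r)^c)$ by \eqref{eq_CS} and Lemma~\ref{lem_basic}(d). This gives
\begin{align}
p(s)\le\frac{3}{b(s/3)}+\sqrt2\,e^{-s/24}\le3e^{-s/12}+\frac6d+\sqrt2\,e^{-s/24}\le11e^{-s/64}. \label{eq_range1}
\end{align}

For $s>2r_0$, apply \eqref{eq_lag_int} with $r=r_0$. On the complement of $\mathcal E_y(r_0)$, use $J_y\le\xi_{xy}$. By \eqref{eq_CS} and another application of the Cauchy--Schwarz inequality,
\begin{align}
\E_\Q\big[\xi_{xy};\,\mathcal E_y(r_0)^c\big]\le\sqrt2\,(24d^4)^{1/4}(d^{-8})^{1/4}\le\frac4d.
\end{align}
Consequently,
\begin{align}
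\int_{2r_0}^\infty p(s)\,ds\le\frac2d+\frac4d=\frac6d. \label{eq_range2}
\end{align}

The integrand in \eqref{eq_ell_int} is at most $1$, so for every $a\ge0$,
\begin{align}
\frac1d\sum_{y\sim x}\big(\ell_\theta(x,y)-a\big)_+\le\int_a^\infty p(s)\,ds. \label{eq_excess}
\end{align}
Taking $a=2r_0$ and using \eqref{eq_range2} proves the first claim. For $1\le a\le2r_0$, the right side of \eqref{eq_excess} is at most $710e^{-a/64}$, by \eqref{eq_range1} and \eqref{eq_range2}. Hence the fraction of neighbors with $\ell_\theta(x,y)>a+6$ is at most $710e^{-a/64}$ in this range. For $a>2r_0$, this fraction is zero. Integrating this tail bound proves the second claim.
\end{Proof}

Lemma~\ref{lem_overlap} does not cover a single link with $\ell_\theta>1/(4\theta)$. For such links, we need a separate bound.

\begin{lemma}\label{lem_link}
Call a link $\{x,y\}$ slow if $\tau(x,y)>4096\log(4n)$. Each node has at most $\sqrt d$ slow links. Moreover, every link satisfies
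\begin{align}
\tau(x,y)\le C\,\frac{\log d\,\log n}{\log(2+\log d)}. \label{eq_link}
\end{align}
\end{lemma}

\begin{Proof}
Fix $x$ and $R\ge6r_0$, and let $\theta=4\log(4n)/R$. Suppose that $y\sim x$ and $\tau(x,y)>8R$. By Lemma~\ref{lem_basic}(a), $\Pp(T(x,y)\le R)<\frac18$. Using \eqref{eq_CS} for the first and third bounds below, and $z\ge1$ for the second, we get
\begin{align}
\Q(T(x,y)\le R)&\le\tfrac12,\\
\Q(T(u,x)>R/4)&\le ne^{-\theta R/4}=\tfrac14,\\
\Q(\mathcal E_y(r_0)^c)&\le\sqrt2\,d^{-4}\le\tfrac18.
\end{align}
Outside these three events, $J_y\ge T(x,y)-2T(u,x)>R/2\ge3r_0$. Thus $\Q(\mathcal E_y(r_0),J_y>3r_0)\ge\frac18$. By \eqref{eq_lag_point},
\begin{align}
|\{y\sim x:\tau(x,y)>8R\}|\le\frac{16e^{2\theta r_0}}{r_0}=\frac1{2\log d}\exp\Big(\frac{8r_0\log(4n)}{R}\Big).
\end{align}
For $R=512\log(4n)$, the right side is at most $\sqrt d$. For $R=16r_0\log(4n)/\log(2\log d)$, it equals $(2\log d)^{-1/2}<1$, so the set is empty. Both choices satisfy $R\ge6r_0$. Finally, $\log(2\log d)\ge c\log(2+\log d)$ for $d\ge2$.
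\end{Proof}

The next lemma connects the exponential moment in Lemma~\ref{lem_exp} with the Green distance.

\begin{lemma}\label{lem_path}
Let $a\ge0$ be a function on ordered pairs of neighbors, with $\frac1d\sum_{w\sim u}e^{a(u,w)}\le2$ for every node $u$. Then, for any $x$ and $y$, there is a path from $x$ to $y$ whose total $a$-length is at most $\rho(x,y)$.
\end{lemma}

\begin{Proof}
Let $L_j$ be the $a$-length of the first $j$ steps of the random walk from $x$. By hypothesis, $2^{-j}e^{L_j}$ is a nonnegative supermartingale. If $L$ is the least $a$-length of a path from $x$ to $y$, optional stopping at $\sigma_y$ gives $1\ge e^L\,\E_x[2^{-\sigma_y}]=e^{L-\rho(x,y)}$.
\end{Proof}

We can now compare passage times with Green distances.

\begin{theorem}\label{thm_pair}
For any two distinct nodes of a connected vertex-transitive network,
\begin{align}
\frac{\rho(x,y)}2\le\tau(x,y)\le C\rho(x,y)\,\frac{\log n}{\log(2+\rho(x,y))}.
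\end{align}
\end{theorem}

\begin{Proof}
The lower bound follows from Lemma~\ref{lem_basic}(b) and Jensen's inequality. For the upper bound, write $\rho=\rho(x,y)$ and $\Lambda=\log n/\log(2+\rho)$. By \eqref{eq_rho_dist}, $\rho\ge\log2$ and $2+\rho\le n^2$. In particular, $\Lambda\ge\frac12$.

First, we choose a scale at which the volume grows slowly, by the pigeonhole argument familiar from \cite{gromov}. Let $K=\lceil\frac12\log_2(2+\rho)\rceil$. Since $1\le z\le n$, telescoping gives
\begin{align}
\sum_{j=K}^{2K-1}q(2^{-j})\le K\log4+\log n.
\end{align}
Hence one of these values $\theta=2^{-j}$ satisfies
\begin{align}
q(\theta)\le C\Lambda,\qquad \sqrt{2+\rho}\le\frac1\theta\le2(2+\rho). \label{eq_scale}
\end{align}

Next, we choose a path. For an oriented link $e$, let
\begin{align}
\ell(e)=\ell_\theta(e)+\mathbb I(e\text{ is slow})\log d.
\end{align}
By Lemma~\ref{lem_link}, the average of $\exp\big(\frac12\mathbb I(e\text{ is slow})\log d\big)$ over the links leaving any node is at most $2$. By Lemma~\ref{lem_exp} and the Cauchy--Schwarz inequality, the average of $e^{\ell(e)/256}$ is at most $C$. Jensen's inequality then provides an absolute constant $c_0>0$ for which the average of $e^{c_0\ell(e)}$ is at most $2$. By Lemma~\ref{lem_path}, there is a path $\gamma$ from $x$ to $y$ with
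\begin{align}
\sum_{e\in\gamma}\ell(e)\le\frac{\rho}{c_0}. \label{eq_gamma}
\end{align}

Divide $\gamma$ into consecutive blocks, closing a block as soon as its $\ell$-length exceeds $1/(8\theta)$. There are at most $1+8\theta\rho/c_0$ blocks. Call a link long if $\ell(e)>1/(8\theta)$. Only the last link of a block can be long. After removing that link if it is long, the block has $\ell_\theta$-length at most $1/(4\theta)$, so Lemma~\ref{lem_overlap} applies to its endpoints. Therefore
\begin{align}
\tau(x,y)\le\Big(1+\frac{8\theta\rho}{c_0}\Big)\frac{32\,q(\theta)}{\theta}+\sum_{e\in\gamma,\ e\text{ long}}\tau(e), \label{eq_blocks}
\end{align}
where $\tau(e)$ is the mean passage time between the endpoints of $e$. By \eqref{eq_scale}, the first term is at most $C\Lambda\rho$.

Finally, let $e$ be long, so that $\ell(e)>\frac18\sqrt{2+\rho}$. If $e$ is not slow, then
\begin{align}
\tau(e)\le C\log n=C\Lambda\log(2+\rho)\le C\Lambda\,\ell(e).
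\end{align}
If $e$ is slow, then $\log d\le\ell(e)\le C\log d$ by Lemma~\ref{lem_exp}. It follows that $\log d\ge c\sqrt{2+\rho}$, and hence $\log(2+\log d)\ge c\log(2+\rho)$. Now \eqref{eq_link} again gives $\tau(e)\le C\Lambda\,\ell(e)$. By \eqref{eq_gamma}, the sum in \eqref{eq_blocks} is at most $C\Lambda\rho$.
\end{Proof}

Our main result on the version age follows.

\begin{theorem}\label{thm_age}
In every connected vertex-transitive network,
\begin{align}
\frac{\rho_*}{8}\le v\le C\rho_*\,\frac{\log n}{\log(2+\rho_*)}. \label{eq_main}
\end{align}
In particular, $v/\rho_*=O(\log n/\log\log n)$. If $\delta>0$ and either $v\ge n^\delta$ or $\rho_*\ge n^\delta$, then $\rho_*/8\le v\le C\rho_*/\delta$.
\end{theorem}

\begin{Proof}
For the lower bound, let $t=2v$. By Lemma~\ref{lem_basic}(b), each $y\notin B_\rho(4t)$ satisfies $\Pp(T(x,y)\le t)\le e^{2t-\rho(x,y)}\le e^{-2t}$. By Lemma~\ref{lem_basic}(c), $ne^{-2t}\le1$ and
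\begin{align}
\frac n2\le tV(t)\le t\big(|B_\rho(4t)|+1\big)\le2t\,|B_\rho(4t)|.
\end{align}
Hence $\rho_*\le4t=8v$.

For the upper bound, use in \eqref{eq_dual} the node $u\in B_\rho(\rho_*)$ with the smallest $\eta_u$. This choice is independent of the link lengths, so
\begin{align}
v\le\frac{n}{|B_\rho(\rho_*)|}+\max_{u\in B_\rho(\rho_*)}\tau(x,u)\le\rho_*+C\rho_*\frac{\log n}{\log(2+\rho_*)}.
\end{align}
Here, we used Theorem~\ref{thm_pair} and the fact that $s/\log(2+s)$ is increasing. Since $\rho_*\le n$, the first term can be absorbed into the second. This proves \eqref{eq_main}.

By \eqref{eq_radii}, $\rho_*\ge\frac12\log n$. This gives the bound on $v/\rho_*$, and it also gives $v\le C\rho_*^2$. Hence either of the last two hypotheses implies $\log(2+\rho_*)\ge c\,\delta\log n$.
\end{Proof}

\subsection{Consequences and Special Cases}\label{sec_special}

\subsubsection{Hop Distances}
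The next bound needs only the degree and the number of nodes within each hop distance.

\begin{corollary}\label{cor_hop}
In every connected vertex-transitive network,
\begin{align}
\frac{r_*+\log n}{32}\le v\le Cr_*\,\frac{\log d\,\log n}{\log(r_*+\log n)}.
\end{align}
In particular, $v/r_*=O(\log^2n/\log\log n)$, and $v\le(C/\delta)\,r_*\log d$ whenever $r_*\ge n^\delta$.
\end{corollary}

\begin{Proof}
By \eqref{eq_radii}, $r_*+\log n\le4\rho_*\le(2+\rho_*)^2$ and $\rho_*\le r_*\log(2d)$. Substitute these in \eqref{eq_main}.
\end{Proof}

Thus, for $\alpha\ge0$, a sequence of such networks has age $n^{\alpha+o(1)}$ if and only if $r_*=n^{\alpha+o(1)}$, whatever its degrees are.

\subsubsection{Adding Links}
A new link takes rate away from the existing ones, so more connectivity need not mean fresher information. In symmetric networks, the loss is limited.

\begin{corollary}\label{cor_add}
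Let $G\subseteq G'$ be connected vertex-transitive graphs on the same nodes, with degrees $d\le d'$ and ages $v$ and $v'$. Then
\begin{align}
v'\le Cv\,\log\Big(\frac{2d'}{d}\Big)\frac{\log n}{\log(2+v)}.
\end{align}
\end{corollary}

\begin{Proof}
Let $\kappa=\log_2(2d'/d)\ge1$, and let $\rho'$ be the Green distance of $G'$. Keeping only the walks that use links of $G$, and applying Jensen's inequality to the walk on $G$, we get
\begin{align}
e^{-\rho'(x,y)}\ge\E_x\big[2^{-\kappa\sigma_y}\big]\ge e^{-\kappa\rho(x,y)}.
\end{align}
Hence $\rho'_*\le\kappa\rho_*\le8\kappa v$. Apply \eqref{eq_main} to $G'$, using that $s/\log(2+s)$ is increasing.
\end{Proof}

\subsubsection{Three Thick Rings}
Let $n=fk$ with $3\le f\le\sqrt k$. The following three networks all have $r_*=\Theta(\sqrt k)$, and $\sqrt k\ge n^{1/3}$.

The wrapped $f\times k$ grid has degree $4$, so its age is $\Theta(\sqrt k)$. The generalized ring with $f$ neighbors on each side also has age $\Theta(\sqrt k)$. The upper bound is in \cite{su}, and the lower bound is in Corollary~\ref{cor_hop}.

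For the third network, start from the grid and complete each of its $k$ short cycles to a clique. The degree becomes $d=f+1$. Consider two nodes whose cliques are $j$ steps apart. Apply Lemma~\ref{lem_path} with $a=\log(d/2)$ between cliques and $a=0$ inside them. Together with \eqref{eq_rho_dist}, this gives
\begin{align}
j\log(d/2)\le\rho(x,y)\le(j+1)\log(2d).
\end{align}
Hence $\rho_*=\Theta(\sqrt{k\log f})$, and Theorem~\ref{thm_age} gives $v=\Theta(\sqrt{k\log f})$. Adding these links to the grid therefore multiplies its age by $\Theta(\sqrt{\log f})$. The radius $\rho_*$ detects this change, while $r_*$ does not.

\section{Version Age in a Network of Cliques}\label{sec5}
We now show that a correction factor in \eqref{eq_main} is unavoidable. In $\widehat H$, an update needs time about $\log d$ to fill a clique, and all the bridges of a full clique together have rate only $1$. The next lemma turns this into a bound on $V$. Let $g_H=\sum_{j\ge0}2^{-j}P_H^j$, where $P_H$ is the transition matrix of the simple random walk on $H$.

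\begin{lemma}\label{lem_cliques}
Let $d$ be larger than a suitable absolute constant, and let $\theta=2\log\log d/\log d$. In the network $\widehat H$, for any vertex $u$ of $H$ and any $t\ge0$,
\begin{align}
V(t)\le d\sum_{w\in H}\min\Big\{1,\ \frac2\theta\,e^{\theta t}g_H(u,w)\Big\}.
\end{align}
\end{lemma}

\begin{Proof}
Fix $x\in\mathcal K_u$. Place independent Poisson clocks of rate $1/d$ on the oriented links, and let an update spread from $x$ when they ring. The informed set is the same Markov chain as $A_t(x)$. It suffices to show that, for $w\ne u$, the clique $\mathcal K_w$ is reached by time $t$ with probability at most $2\theta^{-1}e^{\theta t}g_H(u,w)$.

The update first reaches $\mathcal K_w$ along a self-avoiding path. The bridges of this path form a non-backtracking walk $u=u_0,\ldots,u_j=w$ in $H$. Fix any such walk. The entry node of $\mathcal K_{u_0}$ is $x$, and that of $\mathcal K_{u_i}$ is $(u_i,u_{i-1})$ for $i\ge1$. Put $t_0=0$. Let $t_i$ be the earliest time at which an update, placed at the entry node of $\mathcal K_{u_{i-1}}$ at time $t_{i-1}$, can travel inside that clique and then cross the bridge to $\mathcal K_{u_i}$. By induction, any update following this walk makes its $i$th crossing no earlier than $t_i$.

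The $t_i$ are stopping times for the clocks, so their increments are independent. Each increment is a passage time $U$ inside a clique, followed by an independent exponential wait with mean $d$. The Laplace transform of this wait at $\theta$ is at most $1/(\theta d)$. For $i\ge2$, the entry and exit nodes differ. The expected number of other clique nodes reached in time $s$ is at most $e^s-1$, so by symmetry,
\begin{align}
\Pp(U\le s)\le\min\Big\{1,\frac{e^s-1}{d-1}\Big\}\le\min\Big\{1,\frac{e^s}d\Big\}.
\end{align}
For large $d$, it follows that
\begin{align}
\E e^{-\theta U}\le\int_0^\infty\theta e^{-\theta s}\min\Big\{1,\frac{e^s}d\Big\}ds\le\frac{d^{-\theta}}{1-\theta}=\frac1{(1-\theta)\log^2d}\le\frac\theta2.
\end{align}
Therefore $\E e^{-\theta t_j}\le(\theta d)^{-1}(2d)^{-(j-1)}$, and $\Pp(t_j\le t)\le2\theta^{-1}e^{\theta t}(2d)^{-j}$. Summing over the walks proves the lemma.
\end{Proof}

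\begin{theorem}\label{thm_sharp}
The following statements hold.
\begin{enumerate}
\item[(a)] The dragonfly network with $n=d(d+1)$ nodes has
\begin{align}
r_*=\Theta(1),\qquad\rho_*=\Theta(\log n),\qquad v=\Theta\Big(\frac{\log^2n}{\log\log n}\Big).
\end{align}
\item[(b)] For every sufficiently large integer $m$, there is a sequence of connected vertex-transitive networks with $n\to\infty$ for which
\begin{align}
\rho_*=n^{\frac1{m+1}+o(1)},\qquad v\ge c\,\frac{\sqrt m}{\log m}\,\rho_*.
\end{align}
\end{enumerate}
\end{theorem}

\begin{Proof}
In both parts, let $t=2v$, and let $\theta$ be as in Lemma~\ref{lem_cliques}.

(a) The diameter is at most $3$, so $1\le r_*\le3$. By \eqref{eq_radii}, $\rho_*=\Theta(\log n)$. Theorem~\ref{thm_age} gives the upper bound on $v$. Since $\sum_wg_H(u,w)=2$, Lemma~\ref{lem_cliques} gives $V(t)\le4de^{\theta t}/\theta$. Using Lemma~\ref{lem_basic}(c) and $t\le e^{\theta t}/\theta$, we obtain
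\begin{align}
\frac{d^2}2\le tV(t)\le\frac{4d}{\theta^2}\,e^{2\theta t}.
\end{align}
For large $d$, this implies $e^{2\theta t}\ge\sqrt d$. Hence $v\ge\log^2d/(16\log\log d)$.

(b) Let $k$ be odd. Let $H$ have vertex set $\mathbb Z_k^m$, with two vertices adjacent when their difference lies in $\{-1,1\}^m$. This graph is connected. Translations and coordinate reflections act transitively on its ordered pairs of neighbors. The network $\widehat H$ has $d=2^m$ and $n=dk^m$, and $\theta=\Theta(\log m/m)$. We fix $m$, let $k\to\infty$, and put $j=\lceil k^{m/(m+1)}\rceil$.

For large $k$, the walks of length $j$ in $H$ reach $(j+1)^m$ different vertices. Thus $|B(2j+1)|\ge d(j+1)^m$ in $\widehat H$, which gives $r_*\le2j+1$. By \eqref{eq_radii},
\begin{align}
\rho_*\le Cmj. \label{eq_torus_rho}
\end{align}
Conversely, $|B(s)|\le d(2s+1)^m$ for all $s$, so $\rho_*=n^{1/(m+1)+o(1)}$.

To bound $V$, lift the walk on $H$ to $\mathbb Z^m$, and write $|w|$ for the Euclidean norm. By Hoeffding's inequality in each coordinate, the lifted walk is at $w$ after $i\ge1$ steps with probability at most $e^{-|w|^2/(2i)}\le e^{i/2-|w|}$. The last bound also holds for $i=0$. Since $\sum_{i\ge0}(\sqrt e/2)^i<6$, Lemma~\ref{lem_cliques} yields
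\begin{align}
V(t)\le d\sum_{w\in\mathbb Z^m}\min\Big\{1,\frac{12}\theta\,e^{\theta t-|w|}\Big\}.
\end{align}
As $k\to\infty$, we have $t\to\infty$ by Lemma~\ref{lem_basic}(c). The terms with $|w|>2\theta t$ then sum to $o(1)$. The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$, and $2\sqrt{2\pi e}<9$. Hence, for large $k$,
\begin{align}
\frac{dk^m}2\le tV(t)\le t\,d\Big(\frac{9\theta t}{\sqrt m}\Big)^m.
\end{align}
The quantity $(\sqrt m/\theta)^{1/(m+1)}$ is bounded by an absolute constant. Solving for $t$ therefore gives $t\ge cj\sqrt m/\theta\ge cj\,m^{3/2}/\log m$. Comparing this with \eqref{eq_torus_rho} completes the proof.
\end{Proof}

\section{Discussion and Remarks}\label{sec6}

\subsection{Remarks on the Upper Bound}

\begin{remark}
The method of \cite{su} bounds each transition of the growing set by the smallest boundary among all sets of the same size. Lemma~\ref{lem_lag} instead credits a transmission with the nodes that it will reach later. That $\log d$ is the time scale on which a small boundary can be amplified is also central to \cite{gs,giakkoupis}. Lemma~\ref{lem_exp} refines this scale link by link. A typical link has $\ell_\theta=O(1)$, and only an exponentially small fraction of the links have a larger value. This is why the degree does not appear in Theorems~\ref{thm_pair} and~\ref{thm_age}.
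\end{remark}

\begin{remark}\label{rem_regular}
Regularity cannot replace transitivity. Take $d$ copies of the complete graph on $d+1$ nodes, delete one link from each, and use the endpoints of the deleted links to join the copies in a ring. The result is $d$-regular with $n=d(d+1)$. A new copy is reached at rate at most $2/d$, so $V(t)\le(d+1)(1+2t/d)$. Lemma~\ref{lem_basic}(c) does not use symmetry, and shows that every node has age at least $c\sqrt n$. However, from every node, $\rho_*\le r_*\log(2d)=O(n^{1/4}\log n)$.
\end{remark}

\subsection{Remarks on Tightness}

\begin{remark}
The dragonfly network has diameter at most $3$ and degree about $\sqrt n$. Nevertheless, its age is larger, by a factor of order $\log n/\log\log n$, than the logarithmic age of a bounded-degree random regular network \cite{maranzatto,mm}. Symmetry, large degree and bounded diameter together do not guarantee logarithmic age.
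\end{remark}

\begin{remark}
Theorem~\ref{thm_sharp} shows that our worst-case bounds in terms of $n$ are optimal. We have not shown that the factor in \eqref{eq_main} is optimal at every value of $\rho_*$. For a large fixed $m$ and $\rho_*=n^{1/(m+1)+o(1)}$, the largest possible limiting ratio $v/\rho_*$ lies between $c\sqrt m/\log m$ and $Cm$. Its exact order remains open.
\end{remark}

\section{Conclusion}\label{sec7}
For uniform push gossip on connected undirected vertex-transitive graphs, we related the version age to the ball growth of the Green metric of a killed random walk. One linear system of size $n$ gives the order of the age whenever the age is at least a fixed power of $n$, with constants independent of the degree. In every regime, the error of this estimate is a factor $O(\log n/\log\log n)$, and the error of the estimate by hop distances is a factor $O(\log^2n/\log\log n)$. Dragonfly networks attain both. Within this class, geometry fixes the polynomial exponent of the age, and adding links cannot increase that exponent.

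\end{document}
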